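# Averaging ROC Curves over Many Rare Labels: Minimax Confidence Bands at Fixed Specificity and at Fixed Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier with $L$ labels is often summarized by the prevalence-weighted average of its one-versus-rest ROC curves. Zheng, Yang and Song (2024) suggest combining confidence bands in the same way. We study the smallest area of a distribution-free simultaneous band for the averaged population curve. The classifier is fixed, the $n$ test points are iid, and no label has prevalence above $1/2$. Averaging bands that are valid label by label, given the label counts, has worst-case area at least of order $\sqrt{L/(n+L)}$. For the average at fixed specificity, we show that the minimax area is asymptotic to $\sqrt{2\log\min(L,\sqrt n)/n}$ as $n,L\to\infty$. For the average at fixed sensitivity, it is asymptotic to $\sqrt{2L\log L/n}$ when $L\to\infty$ and $L^3\log L=o(n)$. It has order $\min\{1,\sqrt{L/(n\log(L^3/n))}\}$ when $L^3\ge n\log^5n$. Thus the first average admits shrinking bands for any number of labels, and the second does so exactly when $L=o(n\log n)$. This last condition remains necessary for the oracle ROC curve, even if the true class probabilities are known.

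## 1. Introduction

The receiver operating characteristic (ROC) curve records the sensitivity that a score achieves at each specificity. With two labels, Kolmogorov–Smirnov bounds for the two groups give a finite-sample confidence band (Campbell, 1994). With $L$ labels there are $L$ one-versus-rest curves, and a single summary requires an average. One may average sensitivities at a fixed specificity, or specificities at a fixed sensitivity. Both averages preserve the mean area under the curve (Chen and Samuelson, 2014; see also Hogan and Adams, 2023).

Zheng, Yang and Song (2024) construct conformal ROC bands in both directions, and Wu et al. (2024) adapt them to graph classification. The first paper observes that rare labels give unreliable bands and describes the combination of labels as an open question. It suggests weighting each label by its size, without a guarantee for the result. We ask how narrow a valid band for the weighted average can be. Table 1 gives the answer.

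**Table 1.** Worst-case band area under (A1)–(A2) of Section 2, as $n,L\to\infty$.

| Band | Number of labels | Area |
|---|---|---|
| Average of label-wise valid bands, either direction | any | $\gtrsim\sqrt{L/(n+L)}$ in expectation |
| Best band at fixed specificity | any | $\sim\sqrt{2\log\min(L,\sqrt n)/n}$ |
| Best band at fixed sensitivity | $L^3\log L=o(n)$ | $\sim\sqrt{2L\log L/n}$ |
| Best band at fixed sensitivity | $L^3\ge n\log^5n$ | $\asymp\min\{1,\sqrt{L/(n\log(L^3/n))}\}$ |

The directions differ because of how a threshold is located. Fixing the specificity of a rare label uses its negatives, which are almost the whole sample. Fixing its sensitivity uses its few positives.

Our target is the population curve of the given scores. The conformal bands above instead target the test-set curve of the unknown class probabilities, and they rely on a consistent estimator of those probabilities. Some assumption is unavoidable for such oracle targets (Barber, 2020; Shi, Wang and Ma, 2026). We return to oracle curves in Section 3.3.

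Several ingredients have precedents. The average at fixed specificity is a distribution function of placement values, as is the covariate-adjusted ROC curve of Janes and Pepe (2009). The average at fixed sensitivity is a one-dimensional Wasserstein barycenter, whose estimation is studied by Bigot et al. (2018). Peng et al. (2026) connect such barycenters to binomial mixtures. Estimation rates for binomial mixtures with a common number of trials are due to Tian, Kong and Valiant (2017) and Vinayak et al. (2019).

Gains of a logarithm over plug-in estimators are known for large alphabets (Valiant and Valiant, 2011). Jiao, Han and Weissman (2018) obtain the rate $\sqrt{L/(n\log n)}$ for an $\ell_1$ distance, which anticipates our lower bound when $L$ is polynomially larger than $n^{1/3}$. The closest result is that of Han, Jiao and Weissman (2018), who find a transition near alphabet size $n^{1/3}$ for estimating a sorted probability vector. These results bound scalar or integrated errors. A band must enclose the curve at every point, and an integrated error $\epsilon$ by itself only yields a band of area about $\sqrt\epsilon$.

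We make three contributions. First, at fixed specificity we give a finite-sample band whose area depends on the labels only through a truncated entropy, and we prove that its worst-case constant is optimal. Second, at fixed sensitivity we show that Bonferroni averaging is optimal, including its constant, up to about $n^{1/3}$ labels. Third, beyond that point we construct a narrower band and prove a matching lower bound. Here the logarithm moves from the numerator to the denominator.

Section 2 sets up the problem and treats label-wise bands. Section 3 states the methods and results, and Section 4 proves them. Section 5 gives a numerical illustration, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Problem setup and notations

A classifier provides scores $s_1(x),\dots,s_L(x)$, where $L\ge2$. It is trained on independent data, possibly from another population, and we treat it as fixed. The test data are $(x_i,y_i)$, $i=1,\dots,n$, with $y_i\in\{1,\dots,L\}$. Write
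$$p_l=\Pr(y=l),\qquad n_l=\#\{i:y_i=l\},\qquad \hat p_l=n_l/n .$$
We assume:

- **(A1)** The test points are iid, and each $s_l(x)$ has a continuous distribution.
- **(A2)** $\max_l p_l\le1/2$.

Continuity can be arranged by breaking ties at random. Assumption (A2) ensures that every label has enough negatives. Prevalences may be arbitrarily small or zero. Let $\mathcal P_L$ be the set of joint laws of scores and label that satisfy both assumptions.

Put $G_l(t)=\Pr(s_l(x)\ge t\mid y\ne l)$. The *placement value* of $(x,y)$ is $V=G_y(s_y(x))$. The ROC curve of label $l$ and its inverse are
$$R_l(u)=\Pr(V\le u\mid y=l),\qquad Q_l(v)=\int_0^1\mathbf 1\{R_l(u)<v\}\,du. \tag{1}$$
The averages at fixed specificity and at fixed sensitivity are, respectively,
$$R(u)=\sum_l p_lR_l(u)=\Pr(V\le u),\qquad Q(v)=\sum_l p_lQ_l(v).$$

A *band* is a pair of data-dependent, possibly randomized, functions $b_{lo}\le b_{up}$ on $[0,1]$. Its area is $\int_0^1(b_{up}-b_{lo})$. Fix $\alpha\in(0,1/2)$. Let $A_R(n,L)$ be the infimum of the numbers $a$ for which some band satisfies
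$$\Pr\big(b_{lo}\le R\le b_{up}\text{ on }[0,1],\ \text{area}\le a\big)\ge1-\alpha\quad\text{for every }P\in\mathcal P_L. \tag{2}$$
Define $A_Q(n,L)$ in the same way. Both quantities are nondecreasing in $L$.

The positive constants $c,C$ depend at most on $\alpha$ and may change from line to line. The norm $\|\cdot\|$ is the supremum norm.

### 2.2 Averaging label-wise bands

Size weights do not remove the cost of validating each label separately.

**Proposition 2.1.** *Suppose that, for each $l$ and every $P\in\mathcal P_L$, a band contains $R_l$ with probability at least $1-\alpha$ conditionally on $n_l$. Then for some $P\in\mathcal P_L$, the average of these bands with weights $\hat p_l$ has expected area at least*
$$\frac{(1-2\alpha)^2}{8}\sqrt{\frac{L}{n+L}} .$$
*The same holds for bands for $Q_l$.*

## 3. Methodology

Let $\hat G_l$ be the empirical version of $G_l$, set to zero if there are no negatives. Put $\hat V_i=\hat G_{y_i}(s_{y_i}(x_i))$.

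### 3.1 Fixed specificity

We pool the placement values of all labels. We also allow $\hat G_l$ to be inaccurate on a set of labels of total weight below $n^{-1/2}$.

> **Algorithm 1.** Band for $R$ at level $1-\alpha$.
>
> 1. For each observed label, set $q_l=\max(\hat p_l,n^{-1/2})$ and
> $$\epsilon_l=\min\Big\{1,\sqrt{\tfrac{\log(4/(\alpha q_l))}{2(n-n_l)}}\Big\}.$$
> 2. Set $\beta=n^{-1/2}+\sqrt{\log(4/\alpha)/(2n)}$.
> 3. Return
> $$\Big[\frac1n\sum_i\mathbf 1(\hat V_i+\epsilon_{y_i}\le u)-\beta,\quad \frac1n\sum_i\mathbf 1(\hat V_i-\epsilon_{y_i}\le u)+\beta\Big].$$

**Theorem 3.1.** *Under (A1)–(A2), for all $n$ and $L$, this band contains $R$ with probability at least $1-\alpha$. Let $\hat H=\sum_l\hat p_l\log(1/\hat p_l)$. Whenever $\max_l\hat p_l\le3/4$, its area is at most*
$$\sqrt{\frac{2\min(\hat H,\frac12\log n)}{n}}+\frac{C}{\sqrt n}.$$
*Moreover, as $n,L\to\infty$ at any relative rate,*
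$$A_R(n,L)=(1+o(1))\sqrt{\frac{2\log\min(L,\sqrt n)}{n}} .$$

In particular, labels beyond the first $\sqrt n$ cost nothing to first order. The band shrinks even if no label is observed twice.

### 3.2 Fixed sensitivity

Let $\hat R_l$ be the empirical distribution function of $\{\hat V_i:y_i=l\}$. Define $\hat Q_l(v)$ from $\hat R_l$ by (1), for all real $v$. Put
$$e_l=\sqrt{\frac{\log(8L/\alpha)}{2n_l}},\qquad e_l'=\sqrt{\frac{\log(8L/\alpha)}{2(n-n_l)}} .$$
The size-weighted Bonferroni band has limits
$$\sum_{l:\,n_l>0}\hat p_l\big\{\hat Q_l(v\pm e_l)\pm e_l'\big\}\pm\frac{8}{\alpha\sqrt n}. \tag{3}$$

**Theorem 3.2.** *If $L\to\infty$ and $L^3\log L=o(n)$, then*
$$A_Q(n,L)=(1+o(1))\sqrt{\frac{2L\log L}{n}},$$
*and the band (3) attains this area.*

With more labels, (3) is no longer optimal. Write $\Lambda=L^3/n$.

**Theorem 3.3.** *There is $n_0=n_0(\alpha)$ such that, for $n\ge n_0$ and $\Lambda\ge\log^5n$,*
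$$c\min\Big\{1,\sqrt{\frac{L}{n\log\Lambda}}\Big\}\le A_Q(n,L)\le C\min\Big\{1,\sqrt{\frac{L}{n\log\Lambda}}\Big\}.$$

By (1), $Q$ is an average of steps $\mathbf 1(r<v)$. A label with expected count $\mu$ locates $r$ to within $\mu^{-1/2}$. The next result gives upper and lower estimates of the step with resolution $\Omega$ times finer. They are too noisy to use for one label, but they can be averaged over many.

**Proposition 3.1.** *There are absolute constants $C_0,C_1$ with the following property. For each $\Omega\ge1$ and $v\in[0,1]$ there are functions $\psi_v^+,\psi_v^-$ of two nonnegative integers. For every $\mu>0$ and $r\in[0,1]$, if $N=(N_1,N_2)$ has independent Poisson coordinates with means $\mu r$ and $\mu(1-r)$, then both variables $X=\pm\{\psi_v^\pm(N)-\mathbf 1(r<v)\}$ satisfy*
$$\mathbb E e^{-tX}\le1,\qquad \mathbb E e^{tX}\le\exp\Big\{\frac{C_1t}{(1+\Omega\sqrt\mu\,|r-v|)^2}\Big\},\qquad 0\le t\le e^{-C_0\Omega^2}. \tag{4}$$

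The functions $\psi_v^\pm$ do not depend on $\mu$. This matters because the prevalence of a rare label cannot be estimated to within a constant factor.

> **Algorithm 2.** Band for $Q$ with many labels.
>
> 1. Set $\Omega^2=\max\{1,\log\Lambda/(60C_0)\}$, $B=e^{C_0\Omega^2}$, $\tau=(n\log n)^{-1/3}$ and $\beta'=2B\tau\log n$.
> 2. Take three disjoint subsamples of size $m=\lfloor n/3\rfloor$. Compute $\hat p_l$ from the first and $\hat G_l$ from the second. Keep an independent Poisson$(m/2)$ number of points from the third, and compute their $\hat V_i$. If that number exceeds $m$, return the band $[0,1]$.
> 3. Call $l$ *heavy* if $\hat p_l>\tau$. If it has $m_l$ kept points, use them to form the limits $\hat Q_l(v\pm\sqrt{\log n/m_l})$, or $[0,1]$ if $m_l=0$. Sum these bands with weights $\hat p_l$.
> 4. Call $l$ *light* if $0<\hat p_l\le\tau$. Let $N_l(u)$ be the pair counting its kept points with $\hat V_i\le u$ and with $\hat V_i>u$. Put
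> $$\Psi^\pm(v)=\sum_{l\text{ light}}\hat p_l\int_0^1\psi_v^\pm(N_l(u))\,du,$$
> and form the band $[\Psi^-(\lfloor nv\rfloor/n)-\beta',\ \Psi^+(\lceil nv\rceil/n)+\beta']$.
> 5. Add the bands from steps 3 and 4, and widen each side by $n^{-1/3}$. Swap the limits wherever they cross.

### 3.3 Extension to the oracle ROC curve

The lower bounds above use non-concave curves. The barrier at $L\asymp n\log n$ also holds for the true class probabilities $\pi_l(x)=\Pr(y=l\mid x)$, whose ROC curves are concave.

Let $x\in\{0,1,\dots,L\}$, with $\pi_l(l)=1$ and $\pi_l(0)=1/L$. The covariate either reveals the label or leaves all labels equally likely. Use the scores $s_l=\pi_l$, with ties broken at random. Only the distribution of $x$ is unknown.

**Theorem 3.4.** *For this known $\pi$, suppose a band satisfies (2), with $Q$ in place of $R$, for every distribution of $x$ obeying (A2). If $n,L\ge n_0(\alpha)$, then*
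$$a\ge c\min\Big\{1,\frac{L}{n\log L}\Big\}.$$

Theorems 3.1, 3.3 and 3.4 and monotonicity in $L$ give the following.

**Corollary 3.1.** *For every sequence $L=L_n$, we have $A_R(n,L)\to0$. In contrast, $A_Q(n,L)\to0$ if and only if $L=o(n\log n)$. The same condition is necessary and sufficient for shrinking bands for $Q$ in the model of Theorem 3.4.*

## 4. Proof of the theorems

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in the form of Massart (1990). The empirical distribution function $\hat F$ of $m$ iid draws from any $F$ satisfies $\Pr(\|\hat F-F\|>t)\le2e^{-2mt^2}$. Consequently $\mathbb E\|\hat F-F\|\le\sqrt{\pi/(2m)}$.

The lower bounds use two submodels. Let $U_0$ be uniform on $(1/3,2/3)$. Let $U(\theta)$ be uniform on $(2/3,1)$ with probability $\theta$, and uniform on $(0,1/3)$ otherwise. Given $y=l$, the scores are independent, with the following laws.

- **Model I:** $s_l\sim U_0$, and $s_j\sim U(\theta_j)$ for $j\ne l$. Then $R_l(u)=\mathbf 1(\theta_l\le u)$.
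- **Model II:** $s_l\sim U(\theta_l)$, and $s_j\sim U_0$ for $j\ne l$. Then $R_l(u)=\theta_l$ for $u<1$, and $Q_l(v)=\mathbf 1(\theta_l<v)$.

### 4.1 Proof of Proposition 2.1

Take Model II with $p_l=1/L$ and $\theta_l=1/2$ for all $l$. Condition on $n_l=m\ge1$, and consider changing $\theta_l$ to $1/2+e$, where $e=(1-2\alpha)/(4\sqrt m)$. By Pinsker's inequality, the conditional law of the data moves by at most $e\sqrt{2m}\le(1-2\alpha)/2$ in total variation.

Under the original law, the band for label $l$ therefore contains both curves with conditional probability at least $(1-2\alpha)/2$. The area between the curves is $e$, in either direction. So the expected area of the average is at least $(1-2\alpha)^2\sum_l\mathbb E\sqrt{n_l}/(8n)$. Hölder's inequality gives
$$\mathbb E\sqrt{n_l}\ge\frac{(\mathbb En_l)^{3/2}}{(\mathbb En_l^2)^{1/2}}\ge\frac{n/L}{\sqrt{1+n/L}},$$
which proves the claim. ∎

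### 4.2 Proof of Theorem 3.1

**Coverage.** Call $l$ *bad* if $\|\hat G_l-G_l\|>\epsilon_l$. Given the set $\{i:y_i=l\}$, the other points are iid negatives for $l$. Hence DKW gives $\Pr(l\text{ bad}\mid n_l)\le\alpha q_l/2$. It follows that
$$Z=\sum_l\frac{\hat p_l}{q_l}\mathbf 1(l\text{ bad})$$
has mean at most $\alpha/2$, and so $Z<1$ with probability at least $1-\alpha/2$.

On that event no bad label has $\hat p_l\ge n^{-1/2}$. The bad labels therefore have total weight $Z/\sqrt n<n^{-1/2}$. Every point with another label satisfies
$$\mathbf 1(\hat V_i+\epsilon_{y_i}\le u)\le\mathbf 1(V_i\le u)\le\mathbf 1(\hat V_i-\epsilon_{y_i}\le u).$$
The $V_i$ are iid with distribution function $R$. Applying DKW to them at level $\alpha/2$ proves coverage.

**Area.** The area is at most $2\sum_l\hat p_l\epsilon_l+2\beta$. For $\hat p_l\le3/4$ we have $(1-\hat p_l)^{-1/2}\le1+2\hat p_l$. Also $\hat p_l\sqrt{\log(1/q_l)}\le1$. Thus
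$$2\sum_l\hat p_l\epsilon_l\le\sqrt{\frac2n}\sum_l\hat p_l\sqrt{\log(1/q_l)}+\frac C{\sqrt n},$$
and Jensen's inequality gives the stated bound.

By (A2) and Chebyshev's inequality,
$$\Pr\big(\max_l\hat p_l>3/4\big)\le\sum_l16p_l/n=16/n. \tag{5}$$
Since $\hat H\le\log L$, running the algorithm with $\alpha/2$ gives the upper bound on $A_R$.

**Lower bound.** We use a lemma on staircases.

**Lemma 4.1.** *Fix $\kappa\in(0,1/2)$ and $\delta\in(0,1/4)$. For integers $K,m$, put $t=\sqrt{2\log K}$ and $\sigma=\kappa/\sqrt m$. Let $I_1<\dots<I_K$ be disjoint subintervals of $[\kappa,1-\kappa]$, each of length $4t\sigma/\delta$. Draw $\theta_l$ uniformly from $I_l$, independently, and observe $m$ Bernoulli$(\theta_l)$ trials for each $l$.*

*The probability that a band contains $K^{-1}\sum_l\mathbf 1(\theta_l\le\cdot)$ almost everywhere and has area at most $2(1-4\delta)t\sigma$ tends to zero as $K\to\infty$. The convergence is uniform in $m$, the intervals and the band.*

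*Proof.* Let $D_l$ be the set of $\theta\in I_l$ such that, almost everywhere in $I_l$, we have $b_{lo}\le(l-1)/K$ to the left of $\theta$ and $b_{up}\ge l/K$ to its right. Each $D_l$ is an interval, possibly empty. The area is at least $K^{-1}\sum_l|D_l|$, and coverage implies $\theta_l\in D_l$ for all $l$.

Let $\hat\theta_l$ be the success frequency. Call $l$ *regular* if $[\hat\theta_l-t\sigma,\hat\theta_l+t\sigma]\subset I_l$. The probability that $\theta_l$ lies within $2t\sigma$ of an endpoint of $I_l$ is $\delta$. Also $\Pr(|\hat\theta_l-\theta_l|>t\sigma)\le(4\kappa^2t^2)^{-1}$. By independence, at most $2\delta K$ indices are irregular with probability tending to one.

The $\theta_l$ are independent under the posterior. For regular $l$, the posterior density is maximal at $\hat\theta_l$, so it is at least $1/|I_l|$ there. The second derivative of its logarithm is at least $-m/\kappa^2=-\sigma^{-2}$.

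Put $t'=(1-\delta)t$, and take $K$ large enough that $t'+1\le t$. Each of the two intervals forming $\{\theta:t'\sigma<|\theta-\hat\theta_l|<(t'+1)\sigma\}$ has posterior mass at least
$$q=\frac{\delta}{4t}e^{-(t'+1)^2/2}=K^{-(1-\delta)^2-o(1)}.$$
An interval of length at most $2t'\sigma$ misses one of them.

Suppose the area is at most $2(1-4\delta)t\sigma\le(1-3\delta)2t'\sigma$. Then at least $3\delta K$ of the $D_l$ have length at most $2t'\sigma$. If at most $2\delta K$ indices are irregular, at least $\delta K$ of these short intervals have regular indices. The posterior probability of coverage is then at most $e^{-\delta Kq}\to0$. ∎

Now take Model I with $K=\min(L,\lfloor\sqrt n/\log n\rfloor)$ equally likely labels. Its data can be simulated from $m=n$ Bernoulli trials per label. The intervals in the lemma have total length $O((\log n)^{-1/2})$, so they fit in $[\kappa,1-\kappa]$. Hence eventually
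$$A_R\ge2\kappa(1-4\delta)\sqrt{2\log K/n}.$$
Let $\kappa\uparrow1/2$ and $\delta\downarrow0$, and note that $\log K\sim\log\min(L,\sqrt n)$. ∎

### 4.3 Proof of Theorem 3.2

With $U$ an independent uniform variable, $Q_y(v)=\Pr(R_y(U)<v\mid y)$. Apply DKW to iid copies $R_{y_i}(U_i)$, and use Jensen's inequality conditionally on the labels. This gives
$$\mathbb E\Big\|\sum_l(\hat p_l-p_l)Q_l\Big\|\le\frac2{\sqrt n}. \tag{6}$$
So this norm is at most $8/(\alpha\sqrt n)$ with probability at least $1-\alpha/4$.

By DKW, with probability at least $1-\alpha/2$, two bounds hold for every observed label. First, $\|\hat G_l-G_l\|\le e_l'$. Second, the empirical distribution function of its true placement values is within $e_l$ of $R_l$. Moving each observation by at most $e_l'$ moves each quantile by at most $e_l'$. Therefore
$$\hat Q_l(v-e_l)-e_l'\le Q_l(v)\le\hat Q_l(v+e_l)+e_l',$$
and (3) covers with probability at least $1-3\alpha/4$.

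Outside the event in (5), Cauchy–Schwarz bounds its area by
$$2\sum_l\hat p_l(e_l+e_l')+\frac{16}{\alpha\sqrt n}\le\sqrt{\frac{2L\log(8L/\alpha)}n}+C\sqrt{\frac{\log L}n}.$$

For the lower bound, take Model II with $K=L$ equally likely labels, and let $m=\lceil(1+\delta)n/L\rceil$. We have $\Pr(\max_ln_l>m)\le Le^{-\delta^2n/(3L)}\to0$. Outside this event, the data can be simulated from $m$ trials per label. The intervals in Lemma 4.1 have total length $O(\sqrt{L^3\log L/n})\to0$. Thus eventually
$$A_Q\ge2\kappa(1-4\delta)\sqrt{2\log L/m}.$$
Let $\kappa\uparrow1/2$ and $\delta\downarrow0$. ∎

### 4.4 Proof of Proposition 3.1

Let $\rho$ be the probability density proportional to $\{\sin(z/8)/z\}^8$. It is even and entire, and
$$|\rho(x+iy)|\le Ce^{|y|}(1+|x|)^{-8}. \tag{7}$$
Its Fourier transform $\hat\rho$ is an eightfold convolution of box functions. Hence $\hat\rho$ is $C^6$ and vanishes outside $[-1,1]$. All constants in this subsection are absolute.

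**Reduction to Gaussian noise.** Given $N$, let $\chi=(\chi_1,\chi_2)$ have independent nonnegative coordinates, where $\chi_j^2$ is chi-squared with $2N_j+1$ degrees of freedom. A noncentral chi-squared law is a Poisson mixture of central ones. This classical identity gives
$$\chi\overset d=(|a_1+Z_1|,|a_2+Z_2|),\qquad a=\big(\sqrt{2\mu r},\sqrt{2\mu(1-r)}\big), \tag{8}$$
with $Z$ standard normal in $\mathbb R^2$.

**The step as a cone.** For $z\in\mathbb R^2$, put
$$g(z)=\mathbf 1(z_1^2<v|z|^2),\qquad w(z)=(1+\Omega d(z))^{-2},$$
where $d(z)$ is the distance from $z$ to the set $\{z:z_1^2=v|z|^2\}$. Then $g(a)=\mathbf 1(r<v)$.

Write $r=\sin^2\vartheta$ and $v=\sin^2\vartheta'$. The distances from $a$ to the two lines forming that set are $|a|\,|\sin(\vartheta\pm\vartheta')|$. The product of the two sines is $r-v$, so
$$d(a)\ge\sqrt{2\mu}\,|r-v|. \tag{9}$$

Let $D(z)=(1+\Omega|z|)^2$. The function $d$ is 1-Lipschitz, and $g(a+z)\ne g(a)$ implies $|z|\ge d(a)$. Hence
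$$\frac{w(a)}{D(z)}\le w(a+z)\le D(z)w(a),\qquad |g(a+z)-g(a)|\le D(z)w(a). \tag{10}$$

**Deconvolution.** We use a deconvolution kernel, as in Stefanski and Carroll (1990). Let $\tilde\rho$ have Fourier transform $\hat\rho(t)e^{\Omega^2t^2/2}$, and put
$$\mathcal K(z)=\Omega^2\rho(\Omega z_1)\rho(\Omega z_2),\qquad \tilde{\mathcal K}(z)=\Omega^2\tilde\rho(\Omega z_1)\tilde\rho(\Omega z_2).$$
Convolving $\tilde{\mathcal K}$ with the standard normal density gives $\mathcal K$. Four integrations by parts give $|\tilde\rho(x)|\le e^{C\Omega^2}(1+|x|)^{-4}$. Therefore
$$\int\tilde{\mathcal K}=1,\qquad\int|\tilde{\mathcal K}|D\le e^{C\Omega^2}. \tag{11}$$

The number $c_0=\int\mathcal KD$ is an absolute constant, and $\int\mathcal K/D\ge1/c_0$ by Jensen's inequality. Define
$$h^\pm=g\pm c_0(c_0+1)w,\qquad\psi_v^\pm(N)=\mathbb E\big[(h^\pm*\tilde{\mathcal K})(\chi)\mid N\big].$$
The function $h^\pm*\tilde{\mathcal K}$ is even in each coordinate. So (8) gives $\mathbb E\psi_v^\pm(N)=(h^\pm*\mathcal K)(a)$. By (10),
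$$w(a)\le\mathbb EX\le Cw(a).$$

By (11), $|X|\le e^{C\Omega^2}$. By (10), (11) and $D(Z-z)\le D(Z)D(z)$,
$$\mathbb E|X|\le\mathbb E\int|\tilde{\mathcal K}(z)|\,|h^\pm(a+Z-z)-g(a)|\,dz\le e^{C\Omega^2}w(a).$$
We can thus choose $C_0$ so that, with $B=e^{C_0\Omega^2}$, we have $|X|\le B$ and $\mathbb EX^2\le Bw(a)$.

For $0\le t\le1/B$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ now yields
$$\mathbb Ee^{\pm tX}\le1\pm t\,\mathbb EX+tw(a).$$
Together with (9), this proves (4). ∎

### 4.5 Proof of Theorem 3.3: upper bound

The band $[0,1]$ has area one, so it suffices to analyze Algorithm 2. We may treat the third subsample as unlimited, since the Poisson number exceeds $m$ with probability $O(1/n)$.

**Weights and negatives.** Condition on the first two subsamples. Let $R_l^*$ be the distribution function of $\hat G_l(s_l(x))$ given $y=l$, and define $Q_l^*$ from it by (1). Put $Q^*=\sum_l\hat p_lQ_l^*$.

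We have $\|Q_l^*-Q_l\|\le\|\hat G_l-G_l\|$. By (A2), the number $M_l$ of negatives for $l$ in the second subsample satisfies $\mathbb E(1+M_l)^{-1}\le2/m$. So DKW gives $\mathbb E\|\hat G_l-G_l\|\le C/\sqrt n$. Together with (6), this gives $\mathbb E\|Q^*-Q\|\le C/\sqrt n$. Hence $\|Q^*-Q\|\le n^{-1/3}$ with probability $1-O(n^{-1/6})$.

It remains to cover $Q^*$. The kept points of different labels form independent Poisson samples, with mean sizes $\mu_l=mp_l/2$.

**Heavy labels.** By DKW, all bands in step 3 contain their $Q_l^*$ with probability at least $1-2/n$. The band of label $l$ has area at most $3\sqrt{\log n/(1+m_l)}$.

For large $n$ we have $\tau\ge2/m$, and so
$$\mathbb E\,\hat p_l\mathbf 1(\hat p_l>\tau)\le\frac2\tau\,\mathbb E\,\hat p_l(\hat p_l-1/m)\le\frac{2p_l^2}{\tau}.$$
Also $\mathbb E(1+m_l)^{-1}\le1/\mu_l$. By Cauchy–Schwarz, the expected area from step 3 is at most
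$$3\Big(\log n\sum_l\frac{2p_l^2}{\tau\mu_l}\Big)^{1/2}\le C\sqrt{\frac{\log n}{n\tau}} .$$

**Light labels.** Let $Q^\circ=\sum_{l\text{ light}}\hat p_lQ_l^*$ and $Y^\pm(v)=\pm\{\Psi^\pm(v)-Q^\circ(v)\}$. Define
$$W(v)=C_1\sum_{l\text{ light}}\hat p_l\int_0^1\big(1+\Omega\sqrt{\mu_l}\,|R_l^*(u)-v|\big)^{-2}du .$$
Put $\lambda=1/(B\tau)$, so that $\lambda\hat p_l\le1/B$ for light labels. Apply (4) with $t=\lambda\hat p_l$, then Jensen's inequality in $u$, then independence across labels. Conditionally on the first two subsamples, we get
$$\mathbb Ee^{-\lambda Y^\pm(v)}\le1,\qquad\mathbb Ee^{\lambda\{Y^\pm(v)-W(v)\}}\le1 .$$
Since $\lambda\beta'=2\log n$, with probability at least $1-4(n+1)/n^2$,
$$-\beta'\le Y^\pm(j/n)\le W(j/n)+\beta',\qquad j=0,\dots,n.$$

The function $Q^\circ$ is nondecreasing with values in $[0,1]$. On this event, the band in step 4 therefore contains $Q^\circ$ everywhere. Its area is at most
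$$\frac1n+4\beta'+\frac2n\sum_{j=0}^nW(j/n)\le4\beta'+\frac Cn+\frac C\Omega\sum_{l:\,p_l>0}\frac{\hat p_l}{\sqrt{\mu_l}} .$$
The last sum has expectation $\sqrt{2/m}\sum_l\sqrt{p_l}\le C\sqrt{L/n}$.

**Total area.** By Markov's inequality, for $n\ge n_0$ the band satisfies (2) for $Q$ with
$$a\le C\Big\{\frac1\Omega\sqrt{\frac Ln}+Bn^{-1/3}\log^{2/3}n\Big\}.$$
Now $B\le C\Lambda^{1/60}$, $\log^{2/3}n\le\Lambda^{2/15}$ and $\sqrt{L/n}=n^{-1/3}\Lambda^{1/6}$. The second term is thus at most $C\Lambda^{-1/60}\sqrt{L/n}$. Since $\Omega\ge c\sqrt{\log\Lambda}$, the upper bound follows. ∎

### 4.6 Proof of Theorem 3.3: lower bound

We use priors on two interlacing lattices. For $0<\eta\le1$ and $b\in\{0,1\}$, let $\nu_b$ put mass $\eta\rho(z)$ at each $z\in\eta(\mathbb Z+b/2)$.

**Lemma 4.2.** *Each $\nu_b$ is a probability measure whose fourth moment is bounded by an absolute constant. Let $z_0\in\mathbb R$, $T\ge2$ and $0<s\eta\le(\log T)^{-1/2}$. Draw $\zeta\sim\nu_b$, and then a Poisson variable with mean $(z_0+s\zeta)^2$. Its laws under $b=0$ and $b=1$ are within $CT^{-3}$ in total variation.*

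*Proof.* The Poisson summation formula reads
$$\eta\sum_{j\in\mathbb Z}f(\eta(j+b/2))=\sum_{j\in\mathbb Z}(-1)^{bj}\hat f(2\pi j/\eta).$$
For $f=\rho$, only $j=0$ contributes on the right, so the total mass is one. The moment bound follows from (7).

Now take $f_N(z)=\rho(z)e^{-(z_0+sz)^2}(z_0+sz)^{2N}/N!$. These functions are entire and decay rapidly in horizontal strips. They satisfy
$$\sum_{N\ge0}|f_N(x+iy)|=|\rho(x+iy)|e^{2s^2y^2}.$$
For $|\omega|>1$, shift the Fourier integral by $y=(|\omega|-1)/(4s^2)$ into the half-plane where $e^{-i\omega z}$ decays. By (7),
$$\sum_N|\hat f_N(\omega)|\le Ce^{y+2s^2y^2-|\omega|y}=C\exp\Big\{-\frac{(|\omega|-1)^2}{8s^2}\Big\}.$$
At $\omega=2\pi j/\eta$ with $j\ne0$, we have $|\omega|-1\ge5|j|/\eta$, so this is at most $CT^{-3j^2}$. The term $j=0$ is the same for both values of $b$. Summing over $j\ne0$ proves the lemma. ∎

**The prior.** Put $k=2n/L$, $J=\lceil\sqrt k\rceil$ and $T=L/J$. Then
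$$\min\big(2n,\sqrt{\Lambda/8}\big)\le T\le\sqrt\Lambda ,$$
so $T\to\infty$ uniformly over the range of the theorem. For a large constant $M\ge1$, set
$$\sigma=\frac1{MJ},\qquad\eta=\min\Big\{1,\frac J{\sqrt{k\log T}}\Big\}.$$
Divide the labels into $J$ groups of size at most $T+1$. Give group $j\in\{1,\dots,J\}$ an independent fair bit $b_j$. For each label $l$ in that group, independently draw $\zeta_l\sim\nu_{b_j}$ and put $\xi_l=1+j/J+\sigma\zeta_l$. Use Model II with
$$p_l\propto1+\xi_l^2,\qquad\theta_l=\phi(\xi_l),\qquad\phi(x)=\frac{x^2}{1+x^2}.$$

Give the statistician independent counts
$$N_{l1}\sim\text{Poisson}(k\xi_l^2),\qquad N_{l2}\sim\text{Poisson}(k). \tag{12}$$
They represent the points of label $l$ whose own score is high and low, respectively. Their total has mean at least $2n$, so it is at least $n$ with probability $1-o(1)$, uniformly in $\xi$. In that case, ordering the points at random and filling in their scores gives $n$ iid observations from Model II. Apply to them any band that satisfies (2) for $Q$ with area $a$.

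**A second parameter for the same data.** Given the counts, the groups are independent. For each group, draw $b_j'$ with the same conditional law as $b_j$, coupled to disagree with it as often as possible. Then $\Pr(b_j=b_j')$ equals the total variation distance between the two laws of that group's counts. By Lemma 4.2 with $s=\sqrt k\,\sigma$, this is $O(T^{-2})$.

Draw $\zeta'$ from the conditional law of $\zeta$ given the counts and the bits $b'$, and define $\xi'$ accordingly. The pairs $(\xi,\text{counts})$ and $(\xi',\text{counts})$ have the same law.

Call a label *good* for $\xi$ if its group has $b_j\ne b_j'$ and $|\zeta_l|\le M/4$. Define good labels for $\xi'$ likewise. We always have $p_l\le(1+\xi_l^2)/L\le(9+2\zeta_l^2)/L$, and $p_l\le7/L$ when $|\zeta_l|\le M/4$. By the fourth moment bound, the labels that are not good have expected total prevalence at most $C/M^2+o(1)$, with $C$ absolute. When their total prevalence is at most $1/4$ and $L$ is large, (A2) holds.

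Consequently, with probability at least $1-2\alpha-C/M^2-o(1)$, all of the following hold:

- the good labels have prevalence at least $3/4$ under each parameter;
- the band contains both averaged curves $Q$ and $Q'$;
- its area is at most $a$.

Choose $M=M(\alpha)$ so that this probability is positive for large $n$.

**Separation.** A good value of $\xi$ and a good value of $\xi'$ both lie in $[1,9/4]$, where $\phi'\ge1/10$. If they belong to the same group, they differ by an odd multiple of $\sigma\eta/2$. Otherwise they differ by at least $1/(2J)\ge\sigma\eta/2$. So their images under $\phi$ differ by at least $\sigma\eta/20$.

The curves $Q$ and $Q'$ are the left-continuous distribution functions of $\sum_lp_l\delta_{\theta_l}$ and $\sum_lp_l'\delta_{\theta_l'}$. Thus $\int|Q-Q'|$ is the 1-Wasserstein distance between these measures. Every coupling of them puts mass at least $1/2$ on pairs of good values. Hence
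$$a\ge\int_0^1|Q-Q'|\ge\frac{\sigma\eta}{40}=\frac1{40M}\min\Big\{\frac1J,\frac1{\sqrt{k\log T}}\Big\}.$$
Finally, $J\le2\max(1,\sqrt k)$, $\log T\ge1$ and $k\log T\le(n/L)\log\Lambda$. This gives the lower bound. ∎

### 4.7 Proof of Theorem 3.4

Put $k=2n/L$, $\sigma=1/\lceil\sqrt{k\log L}\rceil$ and $\eta=1$. Under hypothesis $b\in\{0,1\}$, let $\xi_l=1+\sigma\zeta_l$ with $\zeta_l$ iid from $\nu_b$. Take $\Pr(x=0)\propto L$ and $\Pr(x=l)\propto\xi_l^2$.

The counts (12) now represent the outcomes $(x,y)=(l,l)$ and $(0,l)$. As before, they generate $n$ iid observations with probability $1-o(1)$. By Lemma 4.2 with $T=L$, the two hypotheses can be coupled so that all counts agree with probability $1-O(L^{-2})$.

Let $\theta_l=\phi(\xi_l)$ and
$$\gamma_l=\Pr(x=0\mid y\ne l)=\frac{L-1}{\sum_{j\ne l}(1+\xi_j^2)} .$$
Given $y=l$, the placement value is zero with probability $\theta_l$, and is otherwise uniform on $(0,\gamma_l)$. Therefore
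$$Q(v)=\sum_l\frac{p_l\gamma_l}{1-\theta_l}(v-\theta_l)_+ .$$

By the fourth moment bound and Chebyshev's inequality, the following hold with probability $1-O(1/L)$. Both parameters satisfy (A2) and $\sum_l(1+\xi_l^2)\le CL$. Under $b=1$, at least $cL$ labels have $\zeta_l=1/2$.

Since $1/\sigma$ is an integer, $|\xi_l|\in\sigma(\mathbb Z+b/2)$. On $[\phi(1),\phi(1+\sigma)]$, the curve under $b=0$ is therefore affine. The curve under $b=1$ has exactly one kink there, at $v_0=\phi(1+\sigma/2)$, where its slope increases by some $\Delta\ge c$. The point $v_0$ is at least $h=\sigma/20$ from both endpoints.

Let $f$ be the curve under $b=1$ minus the curve under $b=0$. Then $f(v_0+t)+f(v_0-t)=2f(v_0)+\Delta t$ for $0\le t\le h$. Hence
$$\int_0^1|f|\ge\int_0^h|2f(v_0)+\Delta t|\,dt\ge\frac{\Delta h^2}4 .$$
With probability at least $1-2\alpha-o(1)>0$, these properties hold and the band contains both curves with area at most $a$. So $a\ge c\sigma^2\ge c\min\{1,L/(n\log L)\}$. ∎

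## 5. Numerical illustration

The following figures are computed from the formulas above, without simulation. Take $n=50{,}000$ and $\alpha=0.05$, and suppose no label appears more than 50 times. Algorithm 1 has $\epsilon_l<0.0100$ and $\beta<0.0111$, so its area is below $0.043$. This holds for 1,000 labels with 50 points each, and also for 50,000 labels seen once each.

By comparison, a 95% DKW band from 50 positives has half-width $\sqrt{\log(40)/100}\approx0.192$. Averaging such bands gives a full width of about $0.38$ before truncation to $[0,1]$. That figure includes no allowance for multiplicity or for the negatives.

## 6. Conclusion

Under (A1)–(A2), the room for improving size-weighted averaging of ROC bands depends on the direction of averaging. At fixed specificity, pooling replaces the factor $L$ by $\log\min(L,\sqrt n)$, and the resulting constant is optimal. At fixed sensitivity, Bonferroni averaging is optimal up to about $n^{1/3}$ labels. Beyond that point only a logarithmic gain is possible, and bands can shrink exactly when $L=o(n\log n)$.

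Three questions remain open. Between the ranges of Theorems 3.2 and 3.3, monotonicity determines $A_Q$ only as $n^{-1/3}$ times a bounded power of $\log n$. For the oracle model we have found the threshold for shrinking bands, but not the exact rate. Finally, the constants in Algorithm 2 are not optimized, and we make no claim about its performance at moderate sample sizes.

## References

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.* 14.

Bigot, J., Gouet, R., Klein, T. and López, A. (2018). Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. *Electron. J. Stat.* 12.

Campbell, G. (1994). Advances in statistical methodology for the evaluation of diagnostic and laboratory tests. *Stat. Med.* 13.

Chen, W. and Samuelson, F. W. (2014). The average receiver operating characteristic curve in multireader multicase imaging studies. *Br. J. Radiol.* 87.

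Han, Y., Jiao, J. and Weissman, T. (2018). Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*.

Hogan, J. and Adams, N. M. (2023). On averaging ROC curves. *Trans. Mach. Learn. Res.*

Janes, H. and Pepe, M. S. (2009). Adjusting for covariate effects on classification accuracy using the covariate-adjusted receiver operating characteristic curve. *Biometrika* 96.

Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* 64.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Peng, J., Stijven, F., Wang, L. and Gilbert, P. (2026). Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. Preprint (cited from memory).

Shi, K., Wang, Q. and Ma, C. (2026). When are trade-off functions testable from finite samples? arXiv:2605.10774.

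Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.

Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

Wu, Y., Yang, B., Chen, E., Chen, Y. and Zheng, Z. (2024). Conditional prediction ROC bands for graph classification. arXiv:2410.15239.

Zheng, Z., Yang, B. and Song, P. (2024). Quantifying uncertainty in classification performance: ROC confidence bands using conformal prediction. arXiv:2405.12953.
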